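# With Constant Metric and Multipliers, Convergence of the Feasible Directions Method FD_NS to a Minimizer Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study FD_NS, the cutting plane method of Herskovits, Freire and Tanaka for nonsmooth convex minimization. We take it in exact arithmetic, with the identity as metric and unit multipliers, and with the cutting planes discarded at each serious step, as in its original statement. For every rational choice of the remaining parameters we construct one coercive polyhedral convex function on which the method simulates a universal counter machine. Deciding whether the iterates converge to a minimizer from a given rational starting point is then equivalent to the halting problem. Even among the runs that do converge to a minimizer, the number of iterations needed for a fixed accuracy has no computable bound in terms of the length of the starting point. The probability of success from a random start in a fixed polytope is not a computable number. The first result is sharp: on rational polyhedral functions bounded below, convergence to a minimizer is always semidecidable.

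**Keywords:** Nonsmooth convex optimization; Cutting plane methods; Interior point methods; Lower bounds; Undecidability

## 1 Introduction

In this paper, we ask what can be guaranteed when the method FD_NS of [8] is applied to the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{P}$$

where $f$ is convex and one subgradient is available at each point. The method works on the equivalent problem

$$\min\{z : f(x)\le z\}. \tag{EP}$$

It replaces the constraint by cutting planes [9] and obtains a direction from the two linear systems of the Feasible Direction Interior Point Algorithm, FDIPA [7]. A trial point in the interior of the epigraph becomes the next iterate. Any other trial point supplies a new plane. Proposition 4.10 of [8] asserts that every accumulation point solves (P), and no rate is given.

We show that this assertion fails. One would then like a checkable description of the runs for which it holds, and a bound on the number of iterations in those runs. Our main result is that neither exists.

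More precisely, take the identity matrix as metric and all multipliers equal to one. These choices satisfy Assumptions 1 and 2 of [8, Section 4]. For any rational values of the other parameters, we construct a single coercive polyhedral convex function with rational coefficients on which, in exact arithmetic, the following hold.

- Convergence to a minimizer from a given rational starting point is equivalent to the halting problem.
- Among the runs that converge to a minimizer, the number of iterations needed to come within $1$ of the optimal value is not bounded by any computable function of the length of the starting point.
- The volume of the set of successful starting points in a fixed polytope is not a computable real number.

We also prove that, for this version of the method, no rational polyhedral function bounded below gives a harder decision problem. The formal statement is Theorem 5.1.

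Convergence to a nonoptimal point is known for other methods. Mascarenhas [11] proved it for affine scaling with long steps. Xie [15] recently proved it for BFGS on a coercive polyhedral function. In his example zero lies in the affine hull, but not in the convex hull, of the active gradients, and our limit point is of the same kind. These examples do not address whether success can be recognized.

The closest earlier results show that optimization algorithms can carry out hard computations. Predicting the path of the simplex method is NP-hard [5] and even PSPACE-complete [1, 6], and online gradient descent can encode polynomial space computations [4]. Those results concern decidable questions on instances of growing size. Undecidability is classical for piecewise affine maps designed for the purpose [3, 10], and we use the standard tool of that subject, Minsky's counter machines [12]. The idea of driving a computation by comparing quantities that run down together appears in the Waterfall Model [14]. In our setting the iteration is prescribed, the objective is convex and fixed, and only the starting point varies. We know of no published result of this kind for FD_NS or FDIPA.

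The mechanism is the following. Near a degenerate vertex of the epigraph, a serious step multiplies the slacks of the stored planes by almost constant factors. We arrange for the null steps to select, from a finite list of factor vectors, the one that makes the sum of the slacks smallest. This greedy selection can execute a program.

The paper has six sections. Section 2 recalls the method. Section 3 describes the construction, and Section 4 analyzes the iterates. Section 5 derives the undecidability results, and Section 6 discusses their scope.

## 2 The feasible directions method

In this section we state Algorithm 3.1 of [8] in the setting used throughout.

### Assumptions

**Assumption 1.** The objective is $f(x)=\max_{i\in\mathcal I}(s_i^Tx+h_i)$, with $\mathcal I$ finite and ordered, and it is bounded below. At a point $x$ the oracle returns the first piece that attains the maximum.

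**Assumption 2.** In the notation of [8], $B^k=I$ and $\lambda^k_\ell=1$ for all $k$ and $\ell$. The parameters $\xi,\mu\in(0,1)$, $\varphi>0$ and $t:=t_{max}>0$ are rational.

**Assumption 3.** The arithmetic is exact and no stopping test is applied.

### Definitions

**Definition 1.** Write $p=(x,z)$, $e=(0,1)\in\mathbb R^n\times\mathbb R$ and $a_i=(s_i,-1)$. The *slack* of piece $i$ is $r_i(p)=z-s_i^Tx-h_i$.

Thus $z>f(x)$ if and only if all slacks are positive, and the oracle returns a piece of least slack.

**Definition 2.** A starting point $p^0=(x^0,z^0)$ with $z^0>f(x^0)$ is *successful* if the iterates $x^k$ converge to a minimizer of $f$.

### 2.1 Algorithm FD_NS

One iteration from $p=p^k$, with $r_i=r_i(p)$, is as follows.

**Step 1)** Let $J$ consist of the piece returned at $x^k$.

**Step 2)** Solve

$$d_\alpha+\sum_{i\in J}\theta_ia_i=-e,\qquad a_i^Td_\alpha-r_i\theta_i=0\quad(i\in J), \tag{1}$$

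$$d_\beta+\sum_{i\in J}\theta'_ia_i=0,\qquad a_i^Td_\beta-r_i\theta'_i=-1\quad(i\in J). \tag{2}$$

If $e^Td_\beta\le0$, set $\rho=\varphi\|d_\alpha\|^2$. Otherwise set $\rho=\min\{\varphi\|d_\alpha\|^2,\ (\xi-1)e^Td_\alpha/e^Td_\beta\}$. Put $d=d_\alpha+\rho d_\beta$.

**Step 3)** Set $\tau=\min\{t,\ \mu\sup\{t' : r_i(p+t'd)\ge0\text{ for all }i\in J\}\}$ and $\hat p=(\hat x,\hat z)=p+\tau d$.

**Step 4)** If $\hat z\le f(\hat x)$, the step is *null*: add the piece returned at $\hat x$ to $J$ and go to Step 2. Otherwise the step is *serious* and $p^{k+1}=\hat p$. □

The rule for $\rho$ is that of Section 2 and of the proof of Proposition 4.3 in [8]. In the printed algorithm its two cases are interchanged. The formulas below show that the two readings coincide when $\varphi\le1-\xi$, as for the default values $\varphi=0.1$, $\xi=0.7$.

Let $M=I+\sum_{i\in J}a_ia_i^T/r_i$. Eliminating the multipliers in (1) and (2) gives $Md_\alpha=-e$ and $Md_\beta=-\sum_{i\in J} a_i/r_i=Me-e$. Hence $d_\beta=e+d_\alpha$.

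Put $\gamma=e^TM^{-1}e$ and write $d_\alpha=\gamma(u,-1)$. The vector $(u,-1)$ minimizes $v^TMv$ subject to $e^Tv=-1$. Also, (1) is the optimality system of the second problem below. Therefore

$$\frac1\gamma=\min_{u'}\Big\{1+\|u'\|^2+\sum_{i\in J}\frac{(1+s_i^Tu')^2}{r_i}\Big\},\qquad 
\gamma=\min_{y}\Big\{\Big\|e+\sum_{i\in J}y_ia_i\Big\|^2+\sum_{i\in J}r_iy_i^2\Big\}, \tag{3}$$

with minimizers $u$ and $\theta$. In particular $\|d_\alpha\|^2\le\gamma<1$ and $e^Td_\beta=1-\gamma>0$. It follows that

$$\rho=\min\Big\{\varphi\|d_\alpha\|^2,\frac{(1-\xi)\gamma}{1-\gamma}\Big\}\le\varphi,\qquad d=(d_x,d_z),\quad d_x=(1+\rho)\gamma u,\quad d_z\le-\xi\gamma, \tag{4}$$

$$r_i(p+t'd)=\big(1-t'(1+\rho)\theta_i\big)r_i+t'\rho\qquad(i\in J). \tag{5}$$

By Step 3, every piece in $J$ has positive slack at $\hat p$. Each null step therefore adds a new piece, and every iteration is finite.

## 3 Description of the construction

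### 3.1 Counter machines and greedy selection

A *two-counter machine* has finitely many states and two counters $c_1,c_2\in\{0,1,2,\dots\}$. The states are of three types.

- A halting state has no transition.
- An increment state has one transition, which adds one to a specified counter.
- A test state has two transitions. The *zero branch* is taken if a specified counter is zero. Otherwise the *decrement branch* is taken, and it subtracts one from that counter.

We use the following theorem of Minsky [12, Chapter 14]. There is a two-counter machine, with a state $q_0$, such that the halting problem is many-one reducible to the set of integers $m$ for which the machine halts from the configuration $(q_0,m,0)$.

Fix such a machine and attach two bits to its states. The first bit flips at every step. The second records whether the last transition was a zero branch, and we call the state *marked* if it was. Then no transition leads from a state to itself, zero branches lead to marked states, and decrement branches lead to unmarked states. Let $\mathcal M$ be a set with one index for each state and one for each counter, and let $N=|\mathcal M|\ge6$.

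Choose a rational $\pi\in(0,1)$ with $(1-\pi)/\pi\le\min\{t/60,\mu/2\}$, and put $G=\pi+1/\pi-2>0$. Then choose an integer $L$ so large that

$$\eta:=\frac{t}{15L}\le\frac{G}{100N}.$$

These choices give

$$\pi>\tfrac23,\qquad 600\eta\le G<1-\pi<\min\{t/60,\mu/2\}. \tag{6}$$

Set $b=1-12\eta$, $\iota=\eta/2$ and $g=1/(1+\iota)$. For a state $q$, let $\pi_q=\pi$ if $q$ is unmarked and $\pi_q=\pi+(1+g)\iota/2$ if $q$ is marked.

The *code* of a configuration $\chi=(q,c_1,c_2)$ is the vector $v(\chi)\in(0,1]^{\mathcal M}$ with entry $\pi_q$ at $q$, entry $1$ at every other state, and entries $g^{c_1},g^{c_2}$ at the counters.

For a transition $\sigma$ from $q$ to $q'$, define $E^\sigma\in\mathbb R^{\mathcal M}$ by $E^\sigma_q=1/\pi_q$ and $E^\sigma_{q'}=\pi_{q'}$. Its entry is $g$ at an incremented counter, $1/g$ at a decremented counter, and $1$ elsewhere. When the machine takes $\sigma$, its code is multiplied entrywise by $E^\sigma$.

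A *move* is a transition or the *idle move* $\circ$. Let $\sigma(\chi)$ be the transition taken at $\chi$, with $\sigma(\chi)=\circ$ if the state of $\chi$ is halting. Define

$$F^\sigma_j=bE^\sigma_j\ \text{ for transitions},\qquad F^\circ_j=1+\eta\qquad(j\in\mathcal M),$$

$$\Phi_\sigma(v)=\sum_{j\in\mathcal M}F_j^\sigma v_j,\qquad \Gamma=b(1-g)\iota/2<\eta .$$

**Lemma 3.1.** *For every configuration $\chi$ and every move $\sigma\ne\sigma(\chi)$,*

$$\Phi_\sigma(v(\chi))\ge\Phi_{\sigma(\chi)}(v(\chi))+\Gamma .$$

*Moreover, $(1+\eta)N\le\Phi_\sigma(\mathbf 1)\le N+2G$ for every move $\sigma$.*

*Proof.* Let $v$ be a code or the vector $\mathbf 1$, and put $S=\sum_jv_j\in[1,N]$. For a transition $\sigma$ from $q$ to $q'$, put $\Delta=\sum_j(E^\sigma_j-1)v_j$. Then

$$\Phi_\sigma(v)-\Phi_\circ(v)=b\Delta-13\eta S .$$

Suppose first that $v_q=1$. Since $1/\pi_q\ge1/\pi-3\iota$,

$$\Delta\ge(1/\pi_q-1)-(1-\pi)-\iota\ge G-4\iota\ge G/2 .$$

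Hence $\Phi_\sigma(v)-\Phi_\circ(v)\ge49\eta N-13\eta N\ge\eta$.

Suppose next that $v$ is the code of a configuration with state $q$. Then $\Delta$ equals $\pi_{q'}-\pi_q$ plus a counter term that is at most $\iota$. So $\Delta\le\eta$ and $\Phi_\sigma(v)-\Phi_\circ(v)\le-\eta$.

These two cases prove the first assertion, except for the comparison of the two branches of a test. If the tested counter has value $c$, then

$$\Phi_{\rm decrement}(v)-\Phi_{\rm zero}(v)=b\iota\Big(g^c-\frac{1+g}2\Big).$$

This equals $\Gamma$ for $c=0$ and is at most $-\Gamma$ for $c\ge1$.

For $v=\mathbf 1$, the first case gives the lower bound for transitions, and $\Delta\le G+2\iota\le2G$ gives the upper bound. Both bounds are immediate for the idle move. □

### 3.2 The rates

Let $n=N+L$. Identify $\mathcal M$ with $\{2,\dots,N+1\}$, and let $\mathcal B=\{1\}\cup\{N+2,\dots,n\}$, so that $|\mathcal B|=L$. For each move $\sigma$ put

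$$\kappa^\sigma_j=1-F^\sigma_j\quad(j\in\mathcal M),\qquad 
\kappa_j^\sigma=\frac1L\Big(t-10\eta-\sum_{i\in\mathcal M}\kappa^\sigma_i\Big),\quad F_j^\sigma=1-\kappa^\sigma_j\quad(j\in\mathcal B).$$

The indices in $\mathcal B$ serve to make the total rate independent of the move:

$$\sum_{j=1}^n\kappa_j^\sigma=t-10\eta. \tag{7}$$

**Lemma 3.2.** *For every move $\sigma$:*

1. *$\sum_{j\in\mathcal M}\kappa_j^\sigma<0$, and $14\eta\le\kappa^\sigma_j\le16\eta$ for $j\in\mathcal B$;*
2. *$-1\le\kappa_j^\sigma<\mu$ and $\kappa_j^\sigma\notin[0,10\eta]$ for all $j$;*
3. *the sum of the negative $\kappa^\sigma_j$ is at least $-t/60$.*

*Proof.* By Lemma 3.1, $\sum_{j\in\mathcal M}\kappa_j^\sigma\in[-2G,-\eta N]$. Together with (6) and $t=15\eta L$, this gives part 1, and also part 2 for $j\in\mathcal B$.

For the idle move, every rate in $\mathcal M$ is $-\eta$, and $\eta N\le t/60$. For a transition from $q$, we have $\pi\le\pi_q<b$, so $1-1/\pi\le\kappa_q^\sigma<0$. Its other rates in $\mathcal M$ lie between $12\eta-\iota$ and $1-\pi+12\eta<\mu$. Parts 2 and 3 follow from the choice of $\pi$. □

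Put $\varepsilon=\Gamma/(20N)<1/100$.

**Definition 3.** A positive vector $r\in\mathbb R^n$ *encodes* $\chi$ at scale $Y>0$ if

$$\Big|\frac{r_j}{Yv_j(\chi)}-1\Big|\le\varepsilon\quad(j\in\mathcal M),\qquad \sum_{j\in\mathcal B}r_j\le\varepsilon Y,\qquad r_1<r_j\quad(j>1).$$

**Lemma 3.3.** *If $r$ encodes $\chi$ and $|\omega_j-1|\le\varepsilon$ for all $j$, then $\sigma(\chi)$ is the unique move that minimizes $\sum_{j=1}^nF_j^\sigma\omega_jr_j$.*

*Proof.* We have $0<F_j^\sigma\le2$. After division by $Y$, the sum differs from $\Phi_\sigma(v(\chi))$ by at most $6\varepsilon N+4\varepsilon<\Gamma/2$. Apply Lemma 3.1. □

### 3.3 The objective function

We now choose gradients that make the null steps collect the pieces $1,\dots,n$ in order. Let $K=t/\eta=15L$. For $1\le j,l\le n$ put $V_{j0}=0$ and

$$V_{jl}=\begin{cases}-1,&j\le l,\\ 2K-1,&j=l+1,\\ K-1,&j>l+1.\end{cases}$$

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. For $\Lambda>0$ define

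$$s_j=\Lambda\sum_{l=1}^n(V_{jl}-V_{j,l-1})e_l,\qquad u_l=\frac{e_1+\dots+e_l}{\Lambda},\qquad s_\sigma=-\frac1{10\eta}\sum_{j=1}^n\kappa_j^\sigma s_j .$$

Then $s_j^Tu_l=V_{jl}$. The last nonzero entry of $s_j$ is the $j$th, so $s_1,\dots,s_l$ form a basis of $\operatorname{span}\{e_1,\dots,e_l\}$.

Let $\gamma_l=1/(1+\|u_l\|^2)$, and define $\theta^{(l)}\in\mathbb R^l$ by

$$\sum_{j\le l}\theta_j^{(l)}s_j=-\gamma_lu_l. \tag{8}$$

As $\Lambda\to\infty$ we have $\theta^{(n)}=O(\Lambda^{-2})$. Fix a rational $\Lambda$ with

$$t(1+\varphi)\|\theta^{(n)}\|_\infty<\varepsilon. \tag{9}$$

Our function is

$$f_0(x)=\max\Big\{-1,\ \max_{1\le j\le n}s_j^Tx,\ \max_{\sigma}s_\sigma^Tx\Big\},$$

with the pieces in any fixed order. It will be made coercive in Section 5.

**Lemma 3.4.** *We have $f_0(0)=0$ and $\min f_0=-1$. For every move $\sigma$, we have $s_\sigma^Tu_l\le-1$ if $1\le l<n$, and $s_\sigma^Tu_n>0$.*

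*Proof.* Choose $x$ with $s_j^Tx=-1$ for $j\in\mathcal M$ and $s_j^Tx=-\varepsilon'$ for $j\in\mathcal B$. By part 1 of Lemma 3.2, every $s_\sigma^Tx$ is negative when $\varepsilon'>0$ is small. Hence $f_0=-1$ at a large multiple of $x$.

By (7),

$$10\eta(1+s_\sigma^Tu_l)=t-\sum_{j>l}\kappa_j^\sigma(1+V_{jl}).$$

For $l=n$ this gives $s_\sigma^Tu_n=t/(10\eta)-1>0$. For $l<n$ it suffices to show that the sum is at least $\eta K=t$. If $l\ge N+1$, all its indices belong to $\mathcal B$, and this is clear. If $l\le N$, the sum contains $L-1$ indices of $\mathcal B$. By Lemma 3.2 it is then at least

$$14\eta(L-1)K-2K\frac t{60}=\eta K\Big(14(L-1)-\frac L2\Big)\ge\eta K. \qquad\square$$

For $f_0$ we write $r=(r_1,\dots,r_n)$ and $|r|=\sum_{j=1}^nr_j$. The pair $(z,r)$ is a rational linear coordinate system on $\mathbb R^{n+1}$. By (7) and the definition of $s_\sigma$, the slack of the piece $\sigma$ satisfies, at every point,

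$$10\eta\,r_\sigma=tz-\sum_{j=1}^n\kappa_j^\sigma r_j=tz-|r|+\sum_{j=1}^nF^\sigma_jr_j. \tag{10}$$

## 4 Convergence analysis

We first describe the possible limits on an arbitrary polyhedral function. We then compute one iteration on $f_0$ near the origin. Finally, we show that the errors of all iterations together are too small to disturb the computation.

We use the following fact [2]. If a system of linear equations has full column rank, then its least squares solution with any positive weights is a convex combination of the solutions of its nonsingular square subsystems.

**Lemma 4.1.** *There is a constant $C\ge1$, depending only on the gradients $s_i$, such that $\|u\|\le C$ and $\|\theta\|_\infty\le C$ for every $J$ and all positive slacks. Moreover, $\tau\ge\min\{t,\mu/((1+\varphi)C)\}$.*

*Proof.* Both problems in (3) are weighted least squares problems. Their matrices contain an identity block, and the slacks enter only through the weights. There are finitely many sets $J$ and finitely many square subsystems, which gives $C$. The bound on $\tau$ follows from (5). □

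**Proposition 4.2.** *Under Assumptions 1–3, the iterates converge to a point $p^*=(x^*,z^*)$ with*

$$z^*=f(x^*),\qquad 0\in\operatorname{aff}\{s_i : r_i(p^*)=0\}.$$

*Every point at which the oracle is called lies within distance $(1+\varphi)C\big(t+(z^0-\min f)/\xi\big)$ of $x^0$.*

*Proof.* Let $\gamma^k$ and $\tau^k$ be the values of $\gamma$ and $\tau$ at the serious step of iteration $k$. By (4),

$$z^k-z^{k+1}\ge\xi\tau^k\gamma^k,\qquad \|x^{k+1}-x^k\|\le(1+\varphi)C\tau^k\gamma^k .$$

Since $z^k>\min f$, the iterates converge, and $\gamma^k\to0$ by Lemma 4.1. A trial point is within $(1+\varphi)Ct$ of the current $x^k$, so the distance bound follows.

Suppose that zero is not in the stated affine hull, which may be empty. Then some $\bar u$ satisfies $s_i^T\bar u=-1$ for all $i$ with $r_i(p^*)=0$. The other slacks are bounded away from zero along the run. Substituting $\bar u$ in (3) shows that $1/\gamma^k$ is bounded, a contradiction. In particular some slack vanishes at $p^*$, so $z^*=f(x^*)$. □

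**Corollary 4.3.** *If $f$ has rational coefficients, one can compute from them a rational $\bar z$ such that a starting point is successful if and only if $z^k<\bar z$ for some $k$. For $f_0$ one can take $\bar z=0$.*

*Proof.* For each set of pieces whose gradients have zero in their affine hull, compute rational coefficients $y_i$ with $\sum y_i=1$ and $\sum y_is_i=0$, and record the number $\sum y_ih_i$. If these pieces have zero slack at $p^*$, the recorded number equals $z^*$. So $z^*$ belongs to the finite list obtained.

Let $\bar z$ be the least member of the list that exceeds $\min f$, or $\min f+1$ if there is none. Since $z^k$ decreases to $z^*$, the equivalence follows. For $f_0$, either the constant piece has zero slack at $p^*$ and $z^*=-1$, or all the relevant $h_i$ vanish and $z^*=0$. □

For the rest of this section the objective is $f_0$.

**Lemma 4.4.** *Let $p$ be an interior point of the epigraph, sufficiently close to the origin, at which the oracle returns piece $1$. Then the iteration from $p$ begins with $n$ null steps. They add the pieces $2,\dots,n$ and then a piece $\sigma$. There are numbers $\omega_j$ with $|\omega_j-1|\le\varepsilon$ such that the pieces attaining the maximum at the last of these trial points are the moves that minimize $\sum_jF^\sigma_j\omega_jr_j$.*

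*Proof.* Suppose $J=\{1,\dots,l\}$, and let $A$ have the linearly independent columns $a_1,\dots,a_l$. By (1),

$$\theta=(A^TA+\operatorname{diag}(r_1,\dots,r_l))^{-1}\mathbf 1,\qquad d_\alpha=-e-A\theta .$$

These expressions are continuous at $r=0$. Multiplying (8) by $u_l$ gives $\sum_j\theta_j^{(l)}=1-\gamma_l$. Hence $\theta^{(l)}$ and $\gamma_l(u_l,-1)$ solve (1) for $r=0$, and they are the limits of $\theta$ and $d_\alpha$ as $p\to0$. By (4), $\rho$ tends to some $\rho_l>0$.

For small $p$, (5) shows that all stored slacks increase along $d$, so $\tau=t$. As $p\to0$, the point $\hat x$ tends to a positive multiple of $u_l$, and $\hat z$ tends to a negative number.

If $l<n$, then by Lemma 3.4 and the definition of $V$, piece $l+1$ is the unique largest piece at this multiple, and its value is positive. So for small $p$ the step is null and adds piece $l+1$.

If $l=n$, the pieces $\sigma$ are positive there and all others are negative. So the step is null and adds some piece $\sigma$. By (5),

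$$r_j(\hat p)=\omega_jr_j+t\rho,\qquad \omega_j=1-t(1+\rho)\theta_j,$$

and $|\omega_j-1|\le\varepsilon$ for small $p$, by (9). By (7), $\sum_jF_j^\sigma$ does not depend on $\sigma$. Therefore (10) shows that $10\eta\,r_\sigma(\hat p)$ equals $\sum_jF_j^\sigma\omega_jr_j$ plus a term independent of $\sigma$. □

**Lemma 4.5.** *There are constants $c_0,\delta_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $p$ be an interior point at which the oracle returns piece $1$, with $z>0$ and $D:=z+|r|\le\delta_1$. Then Lemma 4.4 applies, and the trial point $p^+$ computed from $J=\{1,\dots,n,\sigma\}$ satisfies $z^+>-1$ and*

$$|r_j^+-F_j^\sigma r_j|\le C_1D^2\qquad(1\le j\le n), \tag{11}$$

$$(1-11\eta)z-C_1|r|\le z^+\le(1-9\eta)z-c_0|r|. \tag{12}$$

*Proof.* We have $\|p\|=O(D)$, so Lemma 4.4 applies for small $D$. Put $\theta_j^*=\kappa_j^\sigma/t$ and $\theta^*_\sigma=10\eta/t$. By (7) and the definition of $s_\sigma$,

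$$\sum_{i\in J}\theta_i^*a_i=-e .$$

Thus the $n+1$ vectors $a_i$, $i\in J$, span $\mathbb R^{n+1}$ and form a basis.

Taking $y=\theta^*$ in (3) gives $\gamma=O(D)$. By Lemma 4.1, $d_\alpha=O(D)$, and so $\rho=O(D^2)$. The first equation of (1) now gives $\theta=\theta^*+O(D)$. All the numbers $t\theta_i^*$ are smaller than $\mu$, so (5) gives $\tau=t$ for small $D$. Applying (5) again,

$$r_j^+=F_j^\sigma r_j+O(D^2),\qquad r_\sigma^+=(1-10\eta)r_\sigma+O(D^2).$$

This proves (11). Using (10) at $p$ and at $p^+$, we obtain

$$z^+=(1-10\eta)z-\frac1t\sum_{j=1}^n\kappa_j^\sigma(\kappa_j^\sigma-10\eta)r_j+O(D^2).$$

The coefficients $\kappa_j^\sigma(\kappa_j^\sigma-10\eta)/t$ are positive by Lemma 3.2. Choose $c_0<1$ so that all of them, for all moves, are at least $2c_0$. For small $D$, the remainder is at most $\eta z+c_0|r|$ in absolute value. This gives (12), and also $z^+>-1$. □

**Proposition 4.6.** *From $m\in\{0,1,2,\dots\}$ one can compute a nonempty open rational parallelepiped $U_m\subset(-1,1)^{n+1}$ of starting points with the following properties.*

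1. *If the machine halts from $(q_0,m,0)$, every point of $U_m$ is successful.*
2. *Otherwise, every run from $U_m$ satisfies $p^k\to0$ and $f_0(x^k)>0$ for all $k$. Each iteration has exactly $n$ null steps, and $f_0$ is differentiable wherever the oracle is called.*

*Proof.* Put $C_2=7/c_0$. Fix a rational $\zeta>0$ with

$$2N\zeta\le\min\{\eta/C_1,\ t/2\}. \tag{13}$$

Let $\delta=\delta_0g^m$, where $\delta_0>0$ is a small rational number chosen below, independently of $m$.

*The ideal sequence.* Let $\chi_0=(q_0,m,0),\chi_1,\dots$ be the configurations of the machine, where a halting configuration is repeated forever. Let $k^*\le\infty$ be the first index of a halting configuration, and put $\sigma_k=\sigma(\chi_k)$. With $w=\varepsilon\pi g^m/(2L)$, define

$$R_j^0=\zeta\delta\,v_j(\chi_0)\ \ (j\in\mathcal M),\qquad R_j^0=\zeta\delta w\ \ (j\in\mathcal B\setminus\{1\}),\qquad R_1^0=\zeta\delta w/2,$$

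and $R_j^{k+1}=F_j^{\sigma_k}R_j^k$.

For $j\in\mathcal M$ we have $R_j^k=Y_kv_j(\chi_k)$, where $Y_k\ge\zeta\delta b^k$, with equality for $k\le k^*$. Also $v_j(\chi_k)\ge\pi g^{m+k}$ and $1-14\eta\le bg$. By Lemma 3.2,

$$\sum_{j\in\mathcal B}R_j^k\le L\zeta\delta w(1-14\eta)^k\le\frac\varepsilon2\min_{j\in\mathcal M}R^k_j .$$

In each step all indices of $\mathcal B$ have the same factor. Hence

$$R_1^0(1-16\eta)^k\le R_1^k\le\tfrac12R_j^k\qquad(j>1). \tag{14}$$

Consequently, any $r$ with $|r_j/R_j^k-1|\le\varepsilon$ for all $j$ encodes $\chi_k$ at scale $Y_k$, and it satisfies $|r|\le2NY_k$.

Define

$$U_m=\{p:\ \delta<z<2\delta,\ \ |r_j/R_j^0-1|<\varepsilon/2\ \text{ for }1\le j\le n\}.$$

For small $\delta_0$, all these sets lie in $(-1,1)^{n+1}$.

*The invariant.* We prove by induction that, for a run from $U_m$, the following hold whenever $z^0,\dots,z^{k-1}$ are positive.

- (a) $|r_j^k/R_j^k-1|\le\varepsilon-\frac\varepsilon2(1-\eta)^k$ for all $j$.
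- (b) $z^k\le2\delta(1-9\eta)^k$. If $z^k>0$, then also $|r^k|\le C_2\delta(1-9\eta)^k$.
- (c) If $k\le k^*$, then $z^k\ge\delta b^k$.

They hold for $k=0$. Before the induction step, we record what (a) and (c) imply for any point that satisfies them with index $k$.

If $k\le k^*$, then

$$|r|\le2N\zeta\delta b^k\le2N\zeta z. \tag{15}$$

By (10), (13) and $\kappa_j^\sigma<1$, every move satisfies

$$10\eta\,r_\sigma\ge tz-|r|\ge|r|>10\eta\,r_1 .$$

Also $r_1<z$. So the point is interior, piece $1$ is the unique piece of least slack, and $f_0(x)=z-r_1>0$. In particular, $U_m$ consists of starting points.

If $k>k^*$, then (10) and Lemma 3.3, with $\omega=\mathbf 1$, show that $r_\circ$ is the least of the slacks $r_\sigma$. If in addition $z>0$, then

$$10\eta\,r_\circ\ge\eta\sum_{j\in\mathcal M}r_j-16\eta\sum_{j\in\mathcal B}r_j\ge\eta(1-17\varepsilon)Y_k>10\eta\,r_1 .$$

In that case piece $1$ again has the least slack, provided $r_1<1$.

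*The induction step.* Assume (a)–(c) at $k$, and assume $z^k>0$. By (b),

$$D_k:=z^k+|r^k|\le(2+C_2)\delta(1-9\eta)^k\le\delta_1$$

when $\delta_0$ is small. The oracle therefore returns piece $1$ at $x^k$. By Lemmas 4.4 and 3.3, the next $n$ steps are null and add $2,\dots,n,\sigma_k$, each as the unique largest piece. Let $p^+$ be the trial point that follows. We check that it satisfies (a)–(c) with index $k+1$.

By (6), $(1-9\eta)^2\le(1-16\eta)(1-\eta)$. Also $\delta^2/R_1^0=4L\delta_0/(\zeta\varepsilon\pi)$. Hence (11) and (14) give

$$\Big|\frac{r_j^+}{R_j^{k+1}}-\frac{r_j^k}{R_j^k}\Big|\le\frac{C_1D_k^2}{R_1^{k+1}}\le\frac{4LC_1(2+C_2)^2}{\zeta\varepsilon\pi(1-16\eta)}\,\delta_0(1-\eta)^k\le\frac{\varepsilon\eta}2(1-\eta)^k .$$

The last inequality is our final requirement on $\delta_0$, and it does not involve $m$. This proves (a).

The first part of (b) follows from (12). If $z^+>0$, then (12) also gives $|r^k|\le z^k/c_0$. Using (a) at both indices and $F_j^{\sigma_k}\le2$,

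$$|r^+|\le2\,\frac{1+\varepsilon}{1-\varepsilon}\,|r^k|\le\frac{6\delta}{c_0}(1-9\eta)^k\le C_2\delta(1-9\eta)^{k+1}.$$

This proves (b).

If $k+1\le k^*$, then $C_1|r^k|\le\eta z^k$ by (13) and (15). So (12) gives $z^+\ge bz^k$, which proves (c).

It remains to see that the step is serious. If $k+1\le k^*$, we showed above that (a) and (c) make $p^+$ interior. Otherwise $\sigma_k=\circ$. The pieces $1,\dots,n,\circ$ belong to $J$, so their slacks at $p^+$ are positive. The other moves have larger slack than $\circ$, and $z^+>-1$. In both cases $p^{k+1}=p^+$, and the induction is complete.

*Conclusion.* If $k^*=\infty$, then (c) keeps $z^k$ positive, so the invariant holds for all $k$. By (b), $p^k\to0$. The other statements of part 2 were obtained during the induction.

If $k^*<\infty$, suppose that $z^k>0$ for all $k$. Then (b) gives $r^k\to0$. But $Y_k$ grows by the factor $1+\eta$ at each idle move, so (a) shows that $r^k$ is unbounded. This is a contradiction. Since $z^k$ is strictly decreasing, it is eventually negative, and Corollary 4.3 proves part 1. □

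## 5 Undecidability results

A real number is *computable* if an algorithm can approximate it to any requested accuracy. A set is *semidecidable* if some algorithm terminates exactly on its members.

**Theorem 5.1.** *Consider FD_NS under Assumptions 1–3. For every polyhedral function with rational coefficients that is bounded below, the set of successful rational starting points is semidecidable.*

*Conversely, for every choice of the parameters in Assumption 2, there are a dimension $n$ and a coercive polyhedral convex function $f:\mathbb R^n\to\mathbb R$ with rational coefficients, with $f(0)=0$ and $\min f=-1$, such that the following hold for*

$$\Omega=\{(x,z)\in(-1,1)^{n+1}: z>f(x)\}.$$

1. *The halting problem is many-one reducible to the set of successful rational points of $\Omega$. In particular, this set is undecidable.*
2. *There is no computable function $T$ such that every successful rational $p^0\in\Omega$ of binary length $\ell$ satisfies $f(x^k)\le\min f+1$ for some $k\le T(\ell)$.*
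3. *The probability that a uniformly distributed point of $\Omega$ is successful is not a computable real number.*
4. *From every point of a nonempty open subset of $\Omega$, the iterates converge to the nonoptimal point $0$. In these runs the directions of the serious steps tend to zero, $f$ is differentiable at all points evaluated, and the matrices of the systems (1) and (2) have uniformly bounded inverses.*

*Proof.* From a rational starting point, all iterates are rational and can be computed exactly. Semidecidability follows from Corollary 4.3.

For the converse, consider the runs on $f_0$ that start in $(-1,1)^{n+1}$. By Proposition 4.2, all points evaluated in these runs lie in one bounded set. Choose an integer $H$ such that $\|x\|_\infty-H<-1$ on the closure of this set, on $[-1,1]^n$, and at some minimizer of $f_0$. Put

$$f(x)=\max\{f_0(x),\ \|x\|_\infty-H\}.$$

This function is coercive, $f(0)=0$ and $\min f=-1$. The runs on $f$ and on $f_0$ from $\Omega$ coincide, and they have the same successful points. So Proposition 4.6 holds for $f$.

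For part 1, map $m$ to the center of $U_m$. This rational point is successful if and only if the machine halts from $(q_0,m,0)$.

For part 2, suppose that $T$ exists. Perform $T(\ell)$ iterations from the center of $U_m$, where $\ell$ is its length. If the machine halts, some iterate has $f(x^k)\le0$. If it does not, every iterate has $f(x^k)>0$. This decides the halting problem, a contradiction.

For part 3, let $\mathcal S$ be the set of successful points of $\Omega$. By Corollary 4.3, it is the increasing union of the sets $\mathcal S_k=\{p^0\in\Omega: z^k<0\}$. An iteration consists of a bounded number of arithmetic operations and comparisons. So $\mathcal S_k$ is semialgebraic, with a rational description computable from $k$.

A semialgebraic set has the same volume as its interior. Whether it contains a given rational cube is decidable, by the decidability of the first order theory of the reals [13]. By listing the cubes contained in the sets $\mathcal S_k\setminus U_m$, we can therefore compute rational numbers that increase to $\operatorname{vol}(\mathcal S\setminus U_m)$.

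If $\operatorname{vol}\mathcal S$ were computable, we could then compute upper bounds converging to

$$\operatorname{vol}(\mathcal S\cap U_m)=\operatorname{vol}\mathcal S-\operatorname{vol}(\mathcal S\setminus U_m).$$

This number equals the positive rational $\operatorname{vol}U_m$ if the machine halts, and zero otherwise. Waiting for an upper bound smaller than $\operatorname{vol}U_m$ would make nonhalting semidecidable, which is impossible. Since $\operatorname{vol}\Omega$ is a positive rational, part 3 follows.

For part 4, take $U_m$ for an input on which the machine does not halt, and apply Proposition 4.6. The directions of the serious steps are $O(D_k)$, by the proof of Lemma 4.5. Only finitely many sets $J$ occur, and for each of them the matrix $A$ with columns $a_i$, $i\in J$, has full column rank. The matrix of (1) and (2) is

$$\begin{bmatrix}I&A\\A^T&-\operatorname{diag}(r_i)\end{bmatrix}.$$

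It is nonsingular for all nonnegative slacks, and the slacks in these runs are bounded. The bound on its inverse follows by compactness. □

The runs in part 4 satisfy Assumptions 1 and 2 of [8, Section 4] and the additional nonsingularity hypothesis in Lemma 4.1 of [8]. They do not depend on how subgradients are chosen. They therefore contradict Proposition 4.10 of [8].

The step of that proof which fails is the deduction that the multipliers in (1) are eventually nonnegative. At our serious steps, the multiplier of the piece belonging to the current state $q$ is $(1-b/\pi_q)/t+o(1)$. For large $k$ it is negative and bounded away from zero.

**Remark 5.2.** The results extend to $B^k=b_0I$ and $\lambda_\ell^k=\lambda_0$, for any positive rationals $b_0,\lambda_0$. The substitution $\tilde p=(b_0/\lambda_0)p$ turns that method into the one of Section 2.1, with parameters $\varphi/b_0$ and $t/\lambda_0$. The epigraph, the set $\Omega$ and the accuracy $1$ in Theorem 5.1 are then scaled by $\lambda_0/b_0$.

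## 6 Conclusions

With the identity metric and unit multipliers, the iterates of FD_NS converge on every polyhedral function bounded below, and zero lies in the affine hull of the gradients active at the limit. For rational data, whether the limit is optimal is exactly as hard to decide as the halting problem, already for one fixed function. Hence a decidable sufficient condition for convergence to a minimizer must leave out some successful runs, and the successful runs have no computable iteration bound. This holds for every rational choice of $\mu$, $\xi$, $\varphi$ and $t_{max}$, so a smaller fixed step parameter does not remove the obstruction.

The dimension of our example is large and depends on the parameters. We do not know the least dimension in which undecidability occurs. The results concern exact arithmetic and the algorithm analyzed in [8], which discards its planes after each serious step. We make no claim about variants that keep planes between iterations or adapt the multipliers, nor about the decreasing matrices $B^k$ used in the experiments of [8].
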